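\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\dsafe}{d_{\mathrm{safe}}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\uw}{\underline w}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bdis}{\boldsymbol{\eta}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Certifying Finite-Time Formation Transitions\\ Beyond Algebraic Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formation that settles in finite time may still suffer a collision or lose a link on the way. For a first-order protocol with range-limited coupling, Purswani, Agarwal and Tiwari exclude both events with a gain inversely proportional to the algebraic connectivity of a selected sub-graph, hence of order $n^2$ for a chain of $n$ agents. This paper gives a certificate for the same protocol that accepts every maneuver accepted by theirs. Under the hypotheses of their gain rule, it yields a sufficient gain in terms of the geometric clearance and the Euclidean norm of the initial disagreement, with no further dependence on $n$ or on the sub-graph. For scalar coupling, the initial clearance need only exceed the largest difference between two tracking errors. For scalar coupling and $n\geq3$ agents in at least two dimensions, we also find the exact threshold gain for the class of all $C^1$ maneuvers with given bounds on the initial errors and on the ratio of clearance to initial disagreement. Above the threshold all these maneuvers are safe. Below it, a maneuver with small clearance and fast planned motion leads to a collision. The threshold stays bounded as $n\to\infty$.
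\end{abstract}

\section{Introduction}
Teams of mobile agents often have to change formation within a deadline \cite{oh}. Fractional-power feedback removes tracking errors in finite time \cite{bhat,wang}, but until the errors vanish, the distances between agents differ from the planned ones. A plan that respects separation and communication limits can therefore be executed unsafely.

One remedy is to build the limits into the controller, as in recent designs based on barrier functions \cite{saharsh} or prescribed performance \cite{schaa}. Purswani, Agarwal and Tiwari \cite{pat} instead keep a simple tracking protocol and certify it offline, by comparing the clearance of the plan with an envelope for the disagreement among the errors. Their coupling gain is proportional to $1/\lambda_2$, where $\lambda_2$ is the algebraic connectivity of the sub-graph to be preserved. It thus grows quadratically along chains. Their simulations show that the rule is conservative, which raises the question of how much gain is really needed.

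A quadratic time scale is unavoidable when the Euclidean norm of the disagreement must shrink by a fixed factor \cite{ot}. Safety, however, involves only two errors at a time, and slow modes are spread over many agents. For linear diffusions this effect is captured by Nash inequalities \cite{nash,coulhon} and the spectral profile \cite{gmt,kozma}, and Nash inequalities also apply to time-inhomogeneous Markov chains \cite{sz}. In particular, the order $t^{-1/4}$ that appears below is classical for linear heat flow. To obtain an exact threshold we track sums of largest entries, following Lov\'asz and Simonovits \cite{ls} and parabolic symmetrization \cite{bandle}; sorting arguments for switching consensus appear in \cite{noot}. We carry these ideas through the non-Lipschitz feedback and the state-dependent switching of the protocol, and show that actual formations attain the resulting bound in a limit.

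The contributions are as follows.
\begin{enumerate}
\item For scalar coupling, we bound the errors componentwise and show that their diameter contracts at an explicit finite-time rate (Theorem~\ref{thm:track}).
\item We strengthen the joint certificate \cite[Theorem~3]{pat} (Theorem~\ref{thm:main}). For every positive definite coupling matrix, the hypotheses of the gain rule of \cite{pat} then give a sufficient gain in which neither $n$ nor $\lambda_2$ appears. For scalar coupling, the initial condition is also weakened, by a factor of up to $\sqrt{n/2}$ (Corollary~\ref{cor:gain}).
\item For scalar coupling, $n\geq3$ and dimension at least two, we determine the exact worst-case gain over $C^1$ plans of unrestricted speed, given a bound on the initial errors and a lower bound on clearance relative to initial disagreement (Theorem~\ref{thm:exact}).
\end{enumerate}

\section{Background and Problem Definition}
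We use the model of \cite{pat}, with initial time $0$. There are $n\geq2$ agents with positions $x_i\in\R^d$, planned $C^1$ trajectories $x_{d,i}$, and errors $\delta_i=x_i-x_{d,i}$, stacked in $\bdelta$. The protocol is
\begin{equation}
\dot x_i=\dot x_{d,i}-\delta_i-\Phi_\beta(\delta_i)-\sum_{j\neq i}w_{ij}M(\delta_i-\delta_j).
\label{eq:protocol}
\end{equation}
Here $M=M\trans\succeq0$ has least eigenvalue $\mu$, and $\Phi_\beta$ applies $\phi(z)=\sign(z)|z|^\beta$, $0<\beta<1$, to each coordinate. The coupling is \emph{scalar} if $M=mI_d$ with $m\geq0$. With $\nu\geq1$ and $\varepsilon_w>0$, the weights are
\begin{equation}
w_{ij}=\begin{cases}
(\norm{x_i-x_j}^\nu+\varepsilon_w)^{-1},&\norm{x_i-x_j}\leq R_c,\\
0,&\text{otherwise.}
\end{cases}
\label{eq:weights}
\end{equation}
An active link has weight at least $\uw=(R_c^\nu+\varepsilon_w)^{-1}$.

Solutions are taken in the sense of Filippov \cite{cortes}. They exist for all $t\geq0$, are locally Lipschitz, and satisfy
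\begin{equation}
\dot\delta_i=-\delta_i-\Phi_\beta(\delta_i)-\sum_{j\neq i}\widetilde w_{ij}(t)M(\delta_i-\delta_j)
\label{eq:error}
\end{equation}
almost everywhere. The effective weights $\widetilde w_{ij}=\widetilde w_{ji}\in[0,1/\varepsilon_w]$ equal $w_{ij}$ unless $\norm{x_i-x_j}=R_c$, and can be chosen measurable by Filippov's selection lemma. Their Laplacian is $\widetilde L_w$. All statements below concern every such solution.

Fix a connected spanning graph $\cH$ with edge set $\mathcal E_{\cH}$, unweighted Laplacian $L_{\cH}$, and $\lambda_2=\lambda_2(L_{\cH})$. A solution is \emph{safe} if, at all times, all pairwise distances exceed $\dsafe$ and all edges of $\cH$ are shorter than $R_c$. The clearance of the plan is
\begin{equation}
\begin{aligned}
s(t)=\min\Big\{&\min_{i<j}\norm{x_{d,i}-x_{d,j}}-\dsafe,\\
&R_c-\max_{(i,j)\in\mathcal E_{\cH}}\norm{x_{d,i}-x_{d,j}}\Big\}.
\end{aligned}
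\label{eq:margin}
\end{equation}
Let $\Pi=I_n-\mathbf1\mathbf1\trans/n$, $\bdis=(\Pi\otimes I_d)\bdelta$ and $\rho_0=\sqrt2\norm{\bdis(0)}$. The error diameter is
\[
D(t)=\max_{i,j}\norm{\delta_i(t)-\delta_j(t)}\leq\sqrt2\norm{\bdis(t)},
\]
and $D_0=D(0)$. For $y\in\R^n$ put $\osc y=\max_iy_i-\min_iy_i$. The solution of $\dot y=-y-\phi(y)$ with $y(0)=z\in\R$ is
\[
\cR(t;z)=\sign(z)\big[(1+|z|^{1-\beta})e^{-(1-\beta)t}-1\big]_+^{1/(1-\beta)}.
\]

Theorems~1 and~2 of \cite{pat} give $\norm{\bdelta(t)}\leq\cR(t;\norm{\bdelta(0)})$, which vanishes from $T=\ln(1+\norm{\bdelta(0)}^{1-\beta})/(1-\beta)$ on, and
\begin{equation}
\sqrt2\norm{\bdis(t)}\leq\rho_0e^{-t-\mu\int_0^t\lambda_2(\widetilde L_w)}\leq\rho_0e^{-t}.
\label{eq:l2}
\end{equation}
So, as long as the edges of $\cH$ have weight at least $\uw$, the diameter $D(t)$ is at most
\begin{equation}
\rho_{\cH}(t)=\min\big\{\sqrt2\,\cR(t;\norm{\bdelta(0)}),\ \rho_0e^{-(1+\mu\uw\lambda_2)t}\big\}.
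\label{eq:old}
\end{equation}
Theorem~3 of \cite{pat} asserts safety when $s(t)>\rho_{\cH}(t)$ for all $t$. For scalar coupling, $s>0$ and $0<\rho_0<s(0)$, it leads to the rule $m>m_{\mathrm{spec}}$ \cite[Corollary~2]{pat}, where
\begin{equation}
m_{\mathrm{spec}}=\sup_{0<t<T}\frac{[\ln(\rho_0e^{-t}/s(t))]_+}{\lambda_2\,\uw\,t}.
\label{eq:mspec}
\end{equation}

\noindent\textbf{Problem statement:} Without changing \eqref{eq:protocol} or \eqref{eq:weights},

\noindent(i) replace \eqref{eq:old} by an envelope that remains effective as $\lambda_2\to0$;

\noindent(ii) derive the corresponding offline gain rule; and

\noindent(iii) decide whether a smaller gain would suffice.

\section{Componentwise Finite-Time Tracking}
Scalar coupling obeys a maximum principle. This confines the errors to a shrinking box, on which the slope of $\phi$ becomes large.

Fix $B>0$ with $B\geq\norm{\bdelta(0)}_\infty$, and define
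\begin{equation}
\begin{gathered}
T_B=\frac{\ln(1+B^{1-\beta})}{1-\beta},\\
\chi(t)=\frac{\cR(t;B)+\cR(t;B)^\beta}{B+B^\beta}.
\end{gathered}
\label{eq:chi}
\end{equation}
For $t<T_B$ put $\alpha(t)=\beta\cR(t;B)^{\beta-1}$. Differentiation gives $\dot\chi=-(1+\alpha)\chi$, with $\chi(0)=1$. Hence $\chi(t)\leq e^{-t}$, and $\chi(t)=0$ for $t\geq T_B$.

We repeatedly use the following \emph{maximum rule}. At almost every time, the maximum of finitely many locally Lipschitz functions has the same derivative as each function attaining it. Indeed, their difference has a minimum at that time.

\begin{theorem}[Box and diameter bounds]
\label{thm:track}
Let $M=mI_d$, and let $u=(\delta_{i,k})_{i=1}^n$ be any one coordinate of the errors. For all $i$ and $t\geq0$,
\begin{equation}
\cR\big(t;\min_ju_j(0)\big)\leq u_i(t)\leq\cR\big(t;\max_ju_j(0)\big).
\label{eq:box}
\end{equation}
In particular, $\bdelta(t)=0$ for $t\geq T_B$. Moreover, $D(t)\leq\chi(t)D_0$. No connectivity is required.
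\end{theorem}

\begin{proof}
At an index attaining $y=\max_iu_i$, the coupling term in \eqref{eq:error} is nonpositive. Thus $\dot y\leq-y-\phi(y)$ almost everywhere. Since $z+\phi(z)$ is increasing, $[y-\cR(t;y(0))]_+$ is nonincreasing, hence zero. The same argument for $-u$ completes \eqref{eq:box}.

For $t<T_B$ we have $\phi'(z)\geq\alpha(t)$ when $0<|z|\leq\cR(t;B)$. By \eqref{eq:box}, we can therefore write
\begin{equation}
\phi(u_i)-\phi(u_j)=(\alpha+b_{ij})(u_i-u_j),
\label{eq:slope}
\end{equation}
with measurable $b_{ij}=b_{ji}\geq0$, setting $b_{ij}=0$ if $u_i=u_j$.

Let $(i,j)$ attain $D(t)$, and put $v=\delta_i-\delta_j$. Maximality gives $v\trans\delta_j\leq v\trans\delta_l\leq v\trans\delta_i$ for every $l$. The coupling thus contributes a nonpositive amount to $v\trans\dot v$. Using \eqref{eq:slope} in each coordinate, we obtain $\frac{d}{dt}D^2\leq-2(1+\alpha)D^2$ almost everywhere on $[0,T_B)$. Integration proves the last claim.
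\end{proof}

\section{Diameter-Based Safety and Connectivity Certificates}
We first construct a function $\Theta_{\cH}(\tau)$ to replace $e^{-\lambda_2\tau}$. We then show that it bounds the error diameter under switching, and deduce the certificate and the gain rule.

\subsection{Decay Profile of the Selected Sub-Graph}
Let $L_P$ be the Laplacian of the path $1,2,\ldots,n$, and let $e_i$ be the standard basis vectors. Define
\begin{align*}
\theta_{\cH}(\tau)&=\tfrac1{\sqrt2}\max_{i,j}\norm{e^{-\tau L_{\cH}}(e_i-e_j)},\\
\Psi_n(\tau)&=\tfrac1{\sqrt2}\norm{e^{-\tau L_P}(e_1-e_n)},\\
\Psi_\infty(\tau)&=e^{-2\tau}\sqrt{\mathrm I_0(4\tau)+\mathrm I_1(4\tau)},
\end{align*}
where $\mathrm I_k$ is the modified Bessel function of the first kind. Each function is continuous and decreases strictly from $1$ to $0$; for $\Psi_\infty$ this follows from \eqref{eq:integral} below. The matrix $L_P$ has eigenvalues $2-2\cos(k\pi/n)$, with unit eigenvectors $\sqrt{2/n}\,(\cos(k\pi(l-\frac12)/n))_l$ for $0<k<n$. Hence
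\begin{equation}
\Psi_n(\tau)^2=\frac4n\sum_{\substack{0<k<n\\k\text{ odd}}}\cos^2\Big(\frac{k\pi}{2n}\Big)e^{-8\tau\sin^2(k\pi/2n)}.
\label{eq:psin}
\end{equation}

For $z\geq0$ and $0<a\leq1$, set
\begin{align}
\Lambda(z)&=\sup_{\sigma>0}\frac{-\ln\theta_{\cH}(\sigma)-z}{\sigma},\notag\\
\tau_{\cH}(a)&=\min\Big\{\Psi_n^{-1}(a),\ \int_0^{\ln(1/a)}\frac{dz}{\Lambda(z)}\Big\}.
\label{eq:tauH}
\end{align}
The function $\Lambda$ is nonincreasing. Since $e^{-\lambda_{\max}(L_{\cH})\sigma}\leq\theta_{\cH}(\sigma)\leq e^{-\lambda_2\sigma}$, its values lie in $[\lambda_2,\lambda_{\max}(L_{\cH})]$. Thus $\tau_{\cH}$ is a continuous decreasing bijection from $(0,1]$ to $[0,\infty)$. Let $\Theta_{\cH}$ be its inverse. By construction, $\Theta_{\cH}\leq\Psi_n$.

\begin{lemma}[Profile estimates]
\label{lem:profile}
For $\tau>0$,
\begin{equation}
\Psi_n(\tau)\leq\Psi_\infty(\tau)\leq(2\pi\tau)^{-1/4},
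\label{eq:psibound}
\end{equation}
and $\Psi_n(\tau)\to\Psi_\infty(\tau)$ as $n\to\infty$. For $0<a\leq1$,
\begin{align}
\tau_{\cH}(a)&\leq\min\Big\{\frac1{2\pi a^4},\ \frac{\ln(1/a)}{\lambda_2}\Big\},\label{eq:taubound}\\
\tau_{\cH}(a)&\leq\theta_{\cH}^{-1}(a/2)\,\ln\log_2(2/a).\label{eq:loglog}
\end{align}
\end{lemma}

\begin{proof}
Let $F(x)=(1+\cos x)e^{-4\tau(1-\cos x)}$. Its Fourier coefficients are
\[
\widehat F_k=e^{-4\tau}\big(\mathrm I_k+\tfrac12\mathrm I_{k-1}+\tfrac12\mathrm I_{k+1}\big)(4\tau).
\]
They are summable and even in $k$, and $\widehat F_0=\Psi_\infty^2$. They decrease for $k\geq1$, because $\mathrm I_k(4\tau)$ decreases in $k\geq0$ \cite[\S10.37]{dlmf}. Using $F(2\pi-x)=F(x)$ and $F(\pi)=0$ in \eqref{eq:psin},
\[
\Psi_n^2=\frac1n\sum_{l=0}^{n-1}F\Big(\frac{(2l+1)\pi}n\Big)
=\widehat F_0+2\sum_{j\geq1}(-1)^j\widehat F_{jn}.
\]
The series alternates, so $\widehat F_0-2\widehat F_n\leq\Psi_n^2\leq\widehat F_0$. This proves the first inequality and the limit. Substituting $y=\sin(x/2)$ in $\widehat F_0=\frac1\pi\int_0^\pi F$ gives
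\begin{equation}
\Psi_\infty(\tau)^2=\frac4\pi\int_0^1\sqrt{1-y^2}\,e^{-8\tau y^2}dy\leq\frac1{\sqrt{2\pi\tau}}.
\label{eq:integral}
\end{equation}
Now \eqref{eq:taubound} follows from \eqref{eq:psibound} and $\Lambda\geq\lambda_2$. For \eqref{eq:loglog}, take $\sigma=\theta_{\cH}^{-1}(a/2)$ and insert $\Lambda(z)\geq(\ln(2/a)-z)/\sigma$ into \eqref{eq:tauH}.
\end{proof}

\subsection{Pairwise Error Bounds}
The next lemma treats linear consensus. Its first step is a sorted-sum comparison in the manner of \cite{ls,bandle}. Its second step adapts Coulhon's derivation of Nash inequalities from heat kernel bounds \cite{coulhon}.

\begin{lemma}[Decay under switching]
\label{lem:switch}
Let $K(t)$ be a Laplacian with bounded, measurable, symmetric, nonnegative weights, which are at least $c\geq0$ on the edges of $\cH$ almost everywhere. Let $U(t,t')$, $t\geq t'$, be the transition matrix of $\dot y=-Ky$. For all $y\in\R^n$, $\osc(U(t,t')y)\leq\osc y$ and
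\begin{equation}
\osc\big(U(t,t')y\big)\leq\sqrt2\,\Theta_{\cH}\big(c(t-t')\big)\norm{\Pi y}.
\label{eq:switch}
\end{equation}
\end{lemma}

\begin{proof}
The matrix $U$ is doubly stochastic. This gives the first claim, and also \eqref{eq:switch} when $c=0$. Let $c>0$, fix $i\neq j$, and put
\[
g(\tau)=U(t,t-\tau/c)\trans(e_i-e_j),\quad0\leq\tau\leq c(t-t').
\]
Then $g\neq0$, $\mathbf1\trans g=0$ and $\dot g=-\widehat Kg$, where $\widehat K(\tau)=K(t-\tau/c)/c$ has weights $\widehat w_{pp'}$ that are at least $1$ on $\cH$. Since $(e_i-e_j)\trans Uy=g\trans\Pi y$, it suffices to prove $\norm{g(\tau)}\leq\sqrt2\,\Theta_{\cH}(\tau)$.

\emph{Step 1: comparison with the path.} Let $g^\downarrow_1\geq\dots\geq g^\downarrow_n$ be the sorted entries of $g$, and let
\[
G_k=\sum_{l\leq k}g^\downarrow_l=\max_{|S|=k}\sum_{p\in S}g_p .
\]
Thus $G_0=G_n=0$. Let $0<k<n$ and let $S$ attain $G_k$. Then $g_p-g_{p'}\geq g_k^\downarrow-g_{k+1}^\downarrow\geq0$ for $p\in S$ and $p'\notin S$. Some edge of $\cH$ leaves $S$. The maximum rule therefore gives, almost everywhere,
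\begin{align*}
\dot G_k&=-\sum_{p\in S,\,p'\notin S}\widehat w_{pp'}(g_p-g_{p'})\\
&\leq-(g_k^\downarrow-g_{k+1}^\downarrow)=G_{k+1}-2G_k+G_{k-1}.
\end{align*}
The partial sums $V_k=\sum_{l\leq k}v_l$ of $v=e^{-\tau L_P}(e_1-e_n)$ satisfy $\dot V_k=V_{k+1}-2V_k+V_{k-1}$, with the same initial and boundary values as $G_k$. By the maximum rule, $\max_{0\leq k\leq n}(G_k-V_k)$ is nonincreasing. Hence $G_k\leq V_k$. Summation by parts yields
\begin{align*}
\norm g^2&=\sum_{k=1}^{n-1}G_k(g_k^\downarrow-g_{k+1}^\downarrow)\\
&\leq\sum_{k=1}^{n-1}V_k(g_k^\downarrow-g_{k+1}^\downarrow)=v\trans g^\downarrow\leq\norm v\norm g.
\end{align*}
So $\norm{g(\tau)}\leq\sqrt2\,\Psi_n(\tau)$.

\emph{Step 2: comparison with the fixed graph $\cH$.} The vector $g=\sum_{p,p'}U_{ip}U_{jp'}(e_p-e_{p'})$ is a convex combination of the vectors $e_p-e_{p'}$. Put $Q=g\trans L_{\cH}g/\norm g^2$. For every $\sigma>0$, Jensen's inequality in an eigenbasis of $L_{\cH}$ and convexity of the norm give
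\[
\norm g\,e^{-\sigma Q}\leq\norm{e^{-\sigma L_{\cH}}g}\leq\sqrt2\,\theta_{\cH}(\sigma).
\]
Let $z=-\ln(\norm g/\sqrt2)\geq0$. The last display says that $Q\geq\Lambda(z)$. As $\widehat K\succeq L_{\cH}$, we get $\dot z\geq Q\geq\Lambda(z)>0$, with $z(0)=0$. Hence $\tau\leq\int_0^{z(\tau)}d\zeta/\Lambda(\zeta)$.

Together, the two steps give $\tau\leq\tau_{\cH}(\norm{g(\tau)}/\sqrt2)$, which is the required bound.
\end{proof}

For $M=mI_d$, define the envelope
\begin{equation}
\widehat\rho(t)=\min\big\{\rho_{\cH}(t),\ \chi(t)D_0,\ \rho_0\chi(t)\Theta_{\cH}(m\uw t)\big\}.
\label{eq:env}
\end{equation}
For all other $M$, define $\widehat\rho(t)=\min\{\rho_{\cH}(t),E(t)\}$, where
\begin{equation}
E(t)=\min_{0\leq h\leq t}\big[\rho_0e^{-t}\Theta_{\cH}(\mu\uw h)+2d\rho_0^\beta h\big].
\label{eq:E}
\end{equation}
The inequality $\widehat\rho\leq\min\{\rho_{\cH},E\}$ holds in the scalar case too, since $\chi(t)\leq e^{-t}$ and $\Theta_{\cH}$ decreases.

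\begin{theorem}[Diameter envelope]
\label{thm:env}
If $\widetilde w_{ij}\geq\uw$ on the edges of $\cH$ almost everywhere on $[0,t]$, then $D(t)\leq\widehat\rho(t)$.
\end{theorem}

\begin{proof}
The bound $D\leq\rho_{\cH}$ was recalled in \eqref{eq:old}.

\emph{Scalar coupling.} By Theorem~\ref{thm:track}, only the last entry of \eqref{eq:env} remains, and we may assume $t<T_B$. Let $u$ be one coordinate of the errors and $y=\Pi u$. By \eqref{eq:error} and \eqref{eq:slope},
\begin{equation}
\dot y_i=-(1+\alpha)y_i-\sum_{j\neq i}\Big(m\widetilde w_{ij}+\frac{b_{ij}}n\Big)(y_i-y_j).
\label{eq:linear}
\end{equation}
The $b_{ij}$ may be unbounded, so we truncate them. Let $K_N$ be the Laplacian with weights $m\widetilde w_{ij}+\min\{b_{ij},N\}/n$, and let $U_N$ be its transition matrix. Then $\dot y=-(1+\alpha)y-K_Ny-f_N$, where
\[
f_{N,i}=\frac1n\sum_j[b_{ij}-N]_+(u_i-u_j).
\]
By \eqref{eq:slope}, $|f_{N,i}|\leq2B^\beta$. Also $f_N\to0$ pointwise as $N\to\infty$. Variation of constants gives
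\[
\frac{y(t)}{\chi(t)}=U_N(t,0)y(0)-\int_0^tU_N(t,t')\frac{f_N(t')}{\chi(t')}\,dt'.
\]
Apply Lemma~\ref{lem:switch} with $c=m\uw$, and use that $\chi$ decreases:
\[
\osc u(t)\leq\sqrt2\chi(t)\Theta_{\cH}(m\uw t)\norm{y(0)}+\int_0^t\osc f_N .
\]
The integral tends to zero by dominated convergence. Squaring and summing over the $d$ coordinates gives $D(t)\leq\rho_0\chi(t)\Theta_{\cH}(m\uw t)$.

\emph{General coupling.} Let $\xi_1,\ldots,\xi_d$ be an orthonormal eigenbasis of $M$, with eigenvalues $\mu_k\geq\mu$. Put $y^k_i=\xi_k\trans\delta_i$ and $f^k_i=\xi_k\trans\Phi_\beta(\delta_i)$, so that
\[
\dot y^k=-y^k-\mu_k\widetilde L_wy^k-f^k.
\]
The scalar inequality $|\phi(z)-\phi(z')|\leq2|z-z'|^\beta$ and the bound $D\leq\rho_0$ from \eqref{eq:l2} imply $\osc f^k\leq2\sqrt d\,\rho_0^\beta$. Variation of constants on $[t-h,t]$ and Lemma~\ref{lem:switch} give
\begin{align*}
\osc y^k(t)\leq{}&\sqrt2\,e^{-h}\Theta_{\cH}(\mu\uw h)\norm{\Pi y^k(t-h)}\\
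&+2\sqrt d\,\rho_0^\beta h.
\end{align*}
We have $D^2\leq\sum_k(\osc y^k)^2$ and $\sum_k\norm{\Pi y^k}^2=\norm{\bdis}^2$. Minkowski's inequality and \eqref{eq:l2} at time $t-h$ now give $D(t)\leq E(t)$.
\end{proof}

The first-exit argument of \cite{pat} turns the envelope into a certificate.

\begin{theorem}[Joint safety and connectivity certificate]
\label{thm:main}
Let $M=M\trans\succeq0$. If
\begin{equation}
s(t)>\widehat\rho(t)\qquad\text{for all }t\geq0,
\label{eq:cert}
\end{equation}
then every solution is safe. Condition \eqref{eq:cert} holds whenever the condition $s>\rho_{\cH}$ of \cite[Theorem~3]{pat} does.
\end{theorem}

\begin{proof}
Each actual distance differs from the planned one by at most $D(t)$. Both safety requirements therefore hold at any time when $D(t)<s(t)$. This is the case at $t=0$, where the hypothesis of Theorem~\ref{thm:env} is vacuous.

If some edge of $\cH$ ever has length $R_c$, let $t_e>0$ be the first such time. Before $t_e$ all edges of $\cH$ have weight at least $\uw$. Theorem~\ref{thm:env} gives $D(t_e)\leq\widehat\rho(t_e)<s(t_e)$, which contradicts the choice of $t_e$. So Theorem~\ref{thm:env} applies for every $t$, and $D<s$ throughout. The last claim follows from $\widehat\rho\leq\rho_{\cH}$.
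\end{proof}

\subsection{Coupling-Gain Design Rule}
For scalar coupling, the gain matters only on the set of times
\[
J=\{t\geq0:\ s(t)\leq\chi(t)D_0\}.
\]
A maximum over the empty set is read as zero.

\begin{corollary}[Gain selection without $\lambda_2$]
\label{cor:gain}
Suppose that $\rho_0>0$ and $s(t)>0$ for all $t\geq0$.

(a) Let $M=mI_d$, $B=\norm{\bdelta(0)}_\infty$ and $D_0<s(0)$. Every solution is safe if
\begin{equation}
m>m_*:=\max_{t\in J}\frac1{\uw t}\,\tau_{\cH}\Big(\frac{s(t)}{\rho_0\chi(t)}\Big).
\label{eq:mstar}
\end{equation}
Moreover, $m_*\leq m_{\mathrm{spec}}$ and
\begin{equation}
m_*\leq\max_{t\in J}\frac1{2\pi\uw t}\Big(\frac{\rho_0\chi(t)}{s(t)}\Big)^4<\infty.
\label{eq:free}
\end{equation}

(b) Let $M$ be arbitrary and $\rho_0<s(0)$. Put $s_{\min}=\min_{[0,T]}s$, and choose $0<h\leq s_{\min}/(4d\rho_0^\beta)$ such that $s>\rho_0$ on $[0,h]$. Every solution is safe if
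\[
\mu>\frac8{\pi\uw h}\Big(\frac{\rho_0}{s_{\min}}\Big)^4.
\]
\end{corollary}

\begin{proof}
(a) The set $J$ is a compact subset of $(0,T_B)\subset(0,T)$. Outside $J$, we have $\widehat\rho\leq\chi D_0<s$. On $J$, the ratio $a=s/(\rho_0\chi)$ lies in $(0,1]$, and \eqref{eq:mstar} gives $\Theta_{\cH}(m\uw t)<a$. So \eqref{eq:cert} holds. The two bounds on $m_*$ follow from \eqref{eq:taubound} and $\chi(t)\leq e^{-t}$.

(b) For $t\leq h$ we have $\widehat\rho\leq\rho_0<s$, and for $t\geq T$ we have $\widehat\rho=0<s$. For $h<t<T$, \eqref{eq:E} and \eqref{eq:psibound} give
\[
\widehat\rho(t)\leq\rho_0(2\pi\mu\uw h)^{-1/4}+s_{\min}/2<s_{\min}.\qedhere
\]
\end{proof}

\begin{remark}
If half of the agents share one initial error and the other half share another, then $\rho_0=\sqrt{n/2}\,D_0$. Part (a) therefore covers initial disagreements up to $\sqrt{n/2}$ times as large as the certificate of \cite{pat} allows at any gain.
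\end{remark}

\section{Exactness of the Gain Rule}
This section shows that $\Psi_n$ describes the worst case of the protocol itself, with the weights \eqref{eq:weights}. It then compares the two gain rules on a chain.

\subsection{Worst-Case Threshold}
Fix $B>0$ and a bounded continuous function $q:[0,\infty)\to(0,\infty)$ with $q(0)>1$. A \emph{$q$-maneuver} consists of a connected spanning graph $\cH$, a $C^1$ plan and an initial error such that
\[
\norm{\bdelta(0)}_\infty\leq B,\quad\rho_0>0,\quad s(t)\geq\rho_0q(t)\ \ (t\geq0).
\]
Thus $q$ bounds the ratio $s/\rho_0$ on which \eqref{eq:mspec} is based. For $n\leq\infty$, define
\begin{equation}
m_n(q)=\max_{t:\,q(t)\leq\chi(t)}\frac1{\uw t}\,\Psi_n^{-1}\Big(\frac{q(t)}{\chi(t)}\Big).
\label{eq:mn}
\end{equation}
The maximum is over a compact subset of $(0,T_B)$, so it is finite.

\begin{theorem}[Exact threshold gain]
\label{thm:exact}
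Let $d\geq2$, $n\geq3$, $0<\dsafe<R_c$ and $M=mI_d$.

(a) If $m>m_n(q)$, then every solution of every $q$-maneuver with $n$ agents is safe.

(b) If $0\leq m<m_n(q)$, then there is a $q$-maneuver with $n$ agents in which every solution brings two agents closer than $\dsafe$.

(c) $\sup_nm_n(q)=\lim_{n\to\infty}m_n(q)=m_\infty(q)<\infty$.
\end{theorem}

\begin{proof}
If $m>m_n(q)$, then $\chi(t)\Psi_n(m\uw t)<q(t)$ for all $t$. Since $\Theta_{\cH}\leq\Psi_n$, Theorem~\ref{thm:main} gives (a). By Lemma~\ref{lem:profile} and strict monotonicity, $\Psi_n^{-1}\leq\Psi_\infty^{-1}$ and $\Psi_n^{-1}\to\Psi_\infty^{-1}$ pointwise. This gives (c).

For (b), by \eqref{eq:mn} we can choose $t_*\in(0,T_B)$ and $a$ with
\begin{equation}
q(t_*)<a<\chi(t_*)\Psi_n(\tau_*),\qquad\tau_*=m\uw t_*.
\label{eq:gap}
\end{equation}
We bend a chain into an open ring and bring its ends together at time $t_*$. Throughout, $\epsilon>0$ is small and all other data are fixed.

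\emph{Step 1: the plan.} Let $\cH$ be the path, $A=\max\{2,\sup q\}$ and $\ell=R_c-A\epsilon$. For $\frac{2\pi}{n+1}\leq\varphi<\frac{2\pi}{n-1}$, place the agents in the first two coordinates at
\[
x_{d,i}=\frac{\ell\,(\sin\psi_i,\ \cos\psi_i)}{2\sin(\varphi/2)},\qquad\psi_i=\Big(i-\frac{n+1}2\Big)\varphi.
\]
Consecutive agents are at distance $\ell$. Every pair other than $\{1,n\}$ is separated by an angle of at least $\varphi$ in both directions, hence by a distance of at least $\ell$. The vector $x_{d,n}-x_{d,1}$ points along the first axis and has length
\[
\Gamma(\varphi)=\ell\,\frac{\sin((n-1)\varphi/2)}{\sin(\varphi/2)}.
\]
On the stated interval, $\Gamma$ decreases from $2\ell\cos\frac\pi{n+1}\geq\sqrt2\,\ell$ towards $0$. Choose a $C^1$ function $\varphi(t)$ with values in this interval that equals $2\pi/(n+1)$ for $|t-t_*|\geq\epsilon$ and has its maximum at $t_*$, with
\[
\Gamma(\varphi(t_*))=\dsafe+a\epsilon.
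\]
For small $\epsilon$ we have $\ell-\dsafe\geq A\epsilon$, and $q(t)\leq a$ when $|t-t_*|\leq\epsilon$. Hence $s(t)\geq\epsilon q(t)$ for all $t$.

\emph{Step 2: the initial error.} Let $v$ be the positive multiple of $e^{-\tau_*L_P}(e_1-e_n)$ with $\norm v=1/\sqrt2$. Then $\mathbf1\trans v=0$ and
\begin{equation}
(e_1-e_n)\trans e^{-\tau_*L_P}v=\Psi_n(\tau_*).
\label{eq:extremal}
\end{equation}
Let the first coordinate of the errors be $u_i(0)=B-\epsilon+\epsilon v_i$, and let the other coordinates vanish. Then $\norm{\bdelta(0)}_\infty\leq B$ and $\rho_0=\epsilon$, so we have a $q$-maneuver. By Theorem~\ref{thm:track}, the other coordinates stay zero, $D(t)\leq\epsilon$, and
\begin{equation}
\cR(t;B-2\epsilon)\leq u_i(t)\leq\cR(t;B).
\label{eq:squeeze}
\end{equation}

\emph{Step 3: the limit $\epsilon\to0$.} Until $t_*-\epsilon$, the planned positions are $n$ vertices of a regular $(n+1)$-gon of side $\ell$. The actual distance between consecutive agents then lies in $[\ell-\epsilon,\ell+\epsilon]\subset(0,R_c)$. All other actual distances are at least $\sqrt2\,\ell-\epsilon>R_c$. So $\widetilde L_w=\uw L_P+O(\epsilon)$ on $[0,t_*-\epsilon]$. On $[t_*-\epsilon,t_*]$ the weights are at most $1/\varepsilon_w$.

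Since $\cR(t_*;B)>0$, \eqref{eq:squeeze} and the mean value theorem show that $b_{ij}\to0$ uniformly on $[0,t_*]$. The coefficient matrix of \eqref{eq:linear} therefore converges in $L^1(0,t_*)$ to $-(1+\alpha)I_n-m\uw L_P$, uniformly over solutions. Gronwall's inequality gives
\[
\epsilon^{-1}\Pi u(t_*)\longrightarrow\chi(t_*)e^{-\tau_*L_P}v.
\]
By \eqref{eq:extremal}, the distance between agents $1$ and $n$ at time $t_*$ is
\[
\dsafe+\epsilon\big(a-\chi(t_*)\Psi_n(\tau_*)\big)+o(\epsilon).
\]
By \eqref{eq:gap}, this is less than $\dsafe$ for small $\epsilon$.
\end{proof}

\begin{remark}[A given sub-graph]
In \eqref{eq:error}, take the constant weights $\uw$ on $\cH$ and $0$ elsewhere. Repeat Step~2 and the limit in Step~3 with $L_{\cH}$ in place of $L_P$, using a pair that attains $\theta_{\cH}(\tau_*)$. Then $D(t_*)/\rho_0\to\chi(t_*)\theta_{\cH}(\tau_*)$. So a bound that uses only $\widetilde w_{ij}\geq\uw$ on $\cH$ cannot replace $\tau_{\cH}$ by anything smaller than $\theta_{\cH}^{-1}$. By \eqref{eq:loglog}, our rule meets this limit for every $\cH$, up to halving $a$ and a factor $\ln\log_2(2/a)$. Kozma \cite{kozma} found an analogous double logarithm for the spectral profile. These constant weights need not arise from \eqref{eq:weights}.
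\end{remark}

\subsection{Comparison on a Chain}
Let $\cH$ be the path, so that $\lambda_2=4\sin^2(\pi/2n)$. Suppose that $s(t)=\rho_0e^{-t}/2$ at some time $0<t<T$. The rule \eqref{eq:mspec} then requires $m\uw t>\ln2/\lambda_2$. This is about $7.08$, $702$ and $7.02\times10^4$ for $n=10$, $100$ and $1000$. By \eqref{eq:taubound}, the requirement that the same instant contributes to \eqref{eq:mstar} is met, for every $n$, by $m\uw t>8/\pi\approx2.55$.

As in \cite{pat}, the clearance here is measured against $\rho_0$, and this matters. Suppose only $s\geq D_0q$ is known. In Step~2, take for $v$ the $\lambda_2$-eigenvector of $L_P$ with $v_1-v_n=1$, so that $D_0=\epsilon$. The same proof produces a collision whenever $q(t_*)<\chi(t_*)e^{-\lambda_2\tau_*}$. If $q<\chi$ somewhere, this larger class therefore needs a gain of order at least $n^2$.

\section{Conclusion}
For the protocol of \cite{pat}, bounding the error diameter directly gives a safety and connectivity certificate that contains the earlier one. For a given clearance and initial disagreement norm, the sufficient gain no longer grows with the team size or with $1/\lambda_2$. For scalar coupling, $n\geq3$ and $d\geq2$, the worst-case threshold over $q$-maneuvers is exactly \eqref{eq:mn}. The extremal examples have small clearance and fast planned motion, so an individual maneuver may be safe at a lower gain. The exact threshold under a speed limit on the plan, and the exact threshold for non-scalar coupling, remain open.

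\end{document}
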